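# The Price of Non-Stationarity in Independent Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Q-learning (IQL) finds a policy whose optimality gap is controlled by the dependence level $\mathcal E$ of a multi-agent Markov decision process, provided that no agent ever changes its behavior policy. This proviso removes the non-stationarity that makes independent learning difficult. We determine what happens without it. With $n$ agents and effective horizon $H=1/(1-\gamma)$, the worst-case error floor of IQL under adaptive exploration has order $n\mathcal EH^{3}$, compared with at most $n\mathcal EH^2$ under fixed exploration. Scaling each stepsize by the time since its entry was last updated lowers the floor to order $n\mathcal EH^{5/2}$, and this exponent is also exact. The upper bounds are finite-sample and allow history-dependent behavior. The lower bounds hold when every agent is $\varepsilon$-greedy. They rest on showing that one teammate who is indifferent between two actions eventually produces every finite switching pattern.

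## 1 Introduction

In multi-agent reinforcement learning, the joint state-action space grows exponentially with the number of agents. The simplest remedy is independent learning, in which each agent runs a single-agent algorithm on its own observations [18]. The standard objection is that the other agents are learning too, so the environment that each agent faces keeps changing.

Jin, Chen, Lin, Song and Wierman [8] gave a global guarantee for this approach. They introduced the *dependence level* $\mathcal E$, the distance from the joint transition kernel to a product of local kernels. They proved that the optimality gap of IQL after $K$ steps is at most $8n\gamma\mathcal E/(1-\gamma)^3+\tilde{\mathcal O}(K^{-1/2})$.

In their IQL, however, all behavior policies are fixed in advance. What one agent learns therefore never affects what another sees, and every Q-table converges. In practice agents act on their current estimates, and the tables need not converge. This leads us to ask:

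> *How much does IQL lose when the agents change their behavior as they learn, and can the choice of stepsizes reduce the loss?*

We answer both questions up to constant factors. Write $H=1/(1-\gamma)$, and call the limit superior of the optimality gap the *error floor*.

- **The Exact Error Floor of IQL.** Under adaptive exploration, the worst-case floor is $\Theta(n\min\{\mathcal EH^3,H\})$. Under fixed exploration it is $\mathcal O(n\mathcal EH^2)$ (Remark 1). Non-stationarity thus costs a full factor of $H$, even on instances with three local states.

- **A Half-Integer Exponent from Synchronized Stepsizes.** One timestamp per table entry is enough to make all entries learn at the same speed. The worst-case floor then becomes $\Theta(n\min\{\mathcal EH^{5/2},H\})$. This improves the floor in [8] by a factor of $\sqrt H$ while dropping the requirement of fixed behavior.

- **An Indifferent Teammate Acts as an Adversary.** Our lower bounds need no outside adversary. Sampling noise makes the greedy action of an indifferent agent follow any prescribed finite pattern infinitely often. As a result, the set of bad iterations has upper density one almost surely.

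### 1.1 Related Literature

**Independent Learning.** Under fixed exploration, Q-learning on partial observations converges to the solution of an averaged model [10, 17]. Jin et al. [8] bound the resulting global gap. Chen and Peng [3] bound the error of local value decompositions for a fixed policy. With adaptive exploration, chattering and cycling are known in games and under function approximation or aggregation [4, 6, 20], and frequent changes of the greedy action have been observed in deep learning [14]. To our knowledge, the worst-case cost of this instability in terms of $\mathcal E$ and $H$ has not been determined.

**Approximate Dynamic Programming.** Value iteration with errors of size $\zeta$ per step loses $\mathcal O(\zeta H^2)$, and this is tight for adversarial errors [1, 15]. The known residual bound for anchored value iteration leads to the same order [11]. Here $\zeta=\mathcal EH$, so the classical estimate gives our exponent $3$. The self-loop action in our examples is borrowed from [1, 15]. The new difficulty is that the errors must be generated by the learners themselves.

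**Inexact Fixed-Point Iterations.** Cominetti, Soto and Vaisman [5] proved a square-root residual bound for averaged iterations of nonexpansive maps. Bravo, Cominetti and Pavez-Signé [2] extended it to inexact iterations, in which an error of age $t$ receives weight $t^{-1/2}$. This is the origin of our factor $\sqrt H$: Lemma 5 solves a discounted, continuous-time version of their recursion in closed form.

**Stepsize Corrections.** Dividing the stepsize by the probability of the chosen action is an established idea in games [9, 12]. Our synchronized rule follows that idea and also corrects for unknown, changing state frequencies. The statistical suboptimality of Q-learning in $H$ [13] is a separate effect, since it vanishes as $K\to\infty$.

## 2 Problem Formulation

We use the model of [8]. Agent $i\in[n]$ has finite state and action spaces $\mathcal S^i$ and $\mathcal A^i$, and a reward $\mathcal R^i:\mathcal S^i\times\mathcal A^i\to[0,1]$. The joint state evolves according to a kernel $P(\cdot\mid s,a)$. The team reward is $\sum_i\mathcal R^i(s^i,a^i)$, discounted by $\gamma\in(0,1)$. At step $k$, agent $i$ observes only its pair $X_k^i=(S_k^i,A_k^i)$ and its own reward.

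Unmarked norms are sup norms. For a joint policy $\pi$, let
$$\operatorname{Gap}(\pi)=\|V_*-V_\pi\|,$$
where $V_*$ is the optimal value over all centralized policies.

### 2.1 The Dependence Level

**Definition 1** ([8]). The dependence level is
$$\min_{\hat P^1,\dots,\hat P^n}\ \max_{s,a}\ \Big\|P(\cdot\mid s,a)-\bigotimes_{i=1}^n\hat P^i(\cdot\mid s^i,a^i)\Big\|_{\rm TV},$$
where each $\hat P^i$ ranges over the local transition kernels of agent $i$.

Throughout, the dependence level is at most $\mathcal E$, and $(\hat P^i)_i$ is a minimizer. The product model with these kernels is the *separable model*.

### 2.2 Two Illustrative Examples

In both examples, agent 1 is an *indifferent teammate*. Its states are $\{0,1\}$, its actions are $\pm1$, and its reward equals its state. Its next state is an independent fair coin.

Agents $i\ge2$ are *followers*. They have signs $\sigma_i=(-1)^i$ and two actions, *go* and *stay*, which differ only at a state $z$. At $z$, *go* pays $1/2$ and leaves, while *stay* pays $1/2-c$ and remains. Each follower also has a good state $g$ with reward $1$ and a bad state $b$ with reward $0$.

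At every step a common coin produces a *shock* with probability $\mathcal E$. Given this coin and the current states and actions, the agents move independently. Let $\kappa>0$ be small.

**Example 1.** A follower has states $\{z,g,b\}$.

- From $z$, *go* leads to $g$ or $b$ with equal probability.
- From $g$ or $b$, the follower moves to $z$ with probability $\kappa$. Otherwise it remains in place, unless there is a shock. A shock sends it to $g$ if $\sigma_iA^1=1$ and to $b$ if $\sigma_iA^1=-1$.

**Example 2.** A follower has states $\{z,g,b\}$ and a ring $\mathbb Z_L$ of states with reward $1/2$. Here $L=\lceil\sqrt H\rceil$, and we put $\omega=2\pi/L$.

- From $z$, *go* leads to ring state $0$.
- From ring state $j$, the follower moves to $j+1$ unless there is a shock. A shock sends it to $g$ with probability $(1+\sigma_iA^1\cos\omega j)/2$, and to $b$ otherwise.
- From $g$ or $b$, it moves to $z$ with probability $\kappa$ and otherwise remains.

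Without shocks both kernels are products of local kernels, so the dependence level is at most $\mathcal E$. Staying at $z$ forever loses about $cH$. But the Q-value of *stay* bootstraps from itself and can only fall slowly. If the teammate makes the value of *go* fall faster, *stay* becomes greedy.

## 3 Main Results

We describe the two algorithms in Sections 3.1 and 3.2, state the bounds in Sections 3.3 and 3.4, and outline the proofs in Section 3.5.

### 3.1 Independent Q-Learning

Let $\alpha_k=\alpha/(k+k_0)$ and $t_k=\sum_{l<k}\alpha_l$. We refer to $k$ as the *step* and to $t_k$ as the *time*.

**Algorithm 1 (agent $i$).** Start from $Q_0^i=0$. For $k=0,1,\dots$:

1. Choose $A_k^i$ and observe $S_{k+1}^i$.
2. Update the visited entry:
$$Q^i_{k+1}(X_k^i)=(1-\beta_k^i)\,Q_k^i(X_k^i)+\beta_k^i\Big(\mathcal R^i(X_k^i)+\gamma\max_{a}Q_k^i(S_{k+1}^i,a)\Big).$$

The output $\pi_K$ is the product of the greedy policies of $Q_K^1,\dots,Q_K^n$, with ties broken by a fixed rule. *Standard IQL* uses $\beta_k^i=\alpha_k$, as in [8].

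The choice of action may depend on the history in any way. An agent is *$\varepsilon$-greedy* if, using private randomness, it plays a uniform action with probability $\varepsilon$ and its current greedy action otherwise.

### 3.2 Synchronized Independent Q-Learning

Let $k^-$ be the last step before $k$ at which agent $i$ visited the pair $X_k^i$, with $k^-=-1$ if there is none. *Synchronized IQL* uses
$$\beta_k^i=\min\{1,\ t_{k+1}-t_{k^-+1}\}.$$
Each entry thus collects the stepsizes that it missed while waiting. No communication or model estimate is needed.

### 3.3 Finite-Sample Analysis

**Assumption 1.** There is an integer $\tau$ with the following property. For all $i$, $k$ and $x\in\mathcal S^i\times\mathcal A^i$, given the global history through $S_k$, the pair $x$ occurs among $X_k^i,\dots,X_{k+\tau-1}^i$ with probability at least $1/2$.

This assumption involves no stationary distribution. It holds, for instance, if all action probabilities are bounded below and every local state is reachable from every joint state. In particular, it holds for $\varepsilon$-greedy agents in Examples 1 and 2.

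**Theorem 1.** *Suppose that Assumption 1 holds and $k_0\ge\alpha\ge48\tau H$. For every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\pi_K)\le\frac{Cn\log^{3/2}(3nK/\delta)}{\sqrt K}+\begin{cases}6\,n\mathcal EH^{3}&\text{for standard IQL},\\ 10\,n\mathcal EH^{5/2}&\text{for synchronized IQL}.\end{cases}$$
*The constant $C$ depends only on $\tau,\gamma,\alpha,k_0$ and $\max_i|\mathcal S^i||\mathcal A^i|$.*

The proof is in Appendix A. The vanishing term has the same rate in $K$ as in [8], up to logarithms.

**Remark 1.** Under fixed behavior policies, $Q_k^i$ converges to the optimal Q-function of an average of the true marginal kernels [8, Appendix A.1]. Its Bellman residual in the separable model is then at most $\mathcal EH$, so Lemma 1 gives a floor of at most $4n\mathcal EH^2$. We use this consequence of known results only as a baseline.

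### 3.4 Matching Lower Bounds

**Theorem 2.** *Let $p=3$ for standard IQL and $p=5/2$ for synchronized IQL. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,H_\varepsilon>0$ such that the following holds. For all $n\ge3$, $H\ge H_\varepsilon$ and $\mathcal E\in(0,1]$, there is an instance with dependence level at most $\mathcal E$ such that, whenever $k_0\ge\alpha\ge48\tau H$, the set*
$$\mathcal B=\big\{K:\ \operatorname{Gap}(\pi_K)\ge c_\varepsilon\, n\min\{\mathcal EH^{p},H\}\big\}$$
*has these properties.*

1. *If all agents are $\varepsilon$-greedy, then almost surely $\limsup_K|\mathcal B\cap[1,K]|/K=1$.*
2. *If agent 1 replaces its greedy action by a suitable deterministic schedule, still exploring with probability $\varepsilon$, then almost surely $\mathcal B$ contains all large $K$.*

*Here $\tau$ is a constant of the instance for which Assumption 1 holds in both cases.*

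The proof is in Appendix B. Combining it with Theorem 1 for $\delta=K^{-2}$ and the Borel–Cantelli lemma gives the exact floors.

**Corollary 1.** *For fixed $\varepsilon$, $n\ge3$ and $H\ge H_\varepsilon$, the worst-case error floor of $\varepsilon$-greedy IQL is $\Theta(n\min\{\mathcal EH^3,H\})$ with standard stepsizes and $\Theta(n\min\{\mathcal EH^{5/2},H\})$ with synchronized stepsizes.*

Standard IQL can therefore lose a constant fraction of the total reward already at $\mathcal E\asymp H^{-2}$. Synchronization moves this threshold to $H^{-3/2}$. Under fixed exploration, such a loss is impossible when $\mathcal E\ll H^{-1}$. By part 1 of Theorem 2, the lower bounds also apply to the running average of the gap.

### 3.5 Proof Sketch

**Step 1: A Speed Limit for Q-Tables.** The loss of a greedy policy is at most $2H$ times its Bellman residual. Each table stays within about $\mathcal EH^2$ of the separable optimum, which gives the exponent $3$. With synchronized stepsizes, the residual is essentially the velocity of the table. We show that errors of size $\zeta$ can move the table at speed at most $2\zeta\sqrt H$. This gives the exponent $5/2$.

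**Step 2: Attaining the Limit.** A periodically switching teammate makes the value of *go* oscillate with amplitude of order $\mathcal EH^2$. In Example 1, state $z$ is visited so rarely that its entries receive only a constant total stepsize per period. Then *stay* becomes greedy even for $c\asymp\mathcal EH^2$. Synchronization removes this effect. In Example 2, however, the ring resonates with period of order $\sqrt H$, which still allows $c\asymp\mathcal EH^{3/2}$.

**Step 3: Removing the Schedule.** At step $k$, the teammate's Q-values are typically within $\mathcal O(k^{-1/2})$ of a tie. Biasing its coin by $\mathcal O(k^{-1/2})$ therefore controls its greedy action. A window of bounded time contains $\mathcal O(k)$ steps, so the biased law has bounded $\chi^2$-divergence from the true one. Hence the pattern also occurs without the bias, infinitely often.

## 4 Conclusion

Adaptive exploration raises the horizon exponent of the error floor of IQL to exactly $3$, and synchronized stepsizes lower it to exactly $5/2$. These lower bounds concern the two update rules, not all independent learners.

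In the fully $\varepsilon$-greedy case, our construction uses an exact tie, and the probability that a given window is bad may be very small when $H$ is large. We do not determine the worst-case *expected* gap at a fixed large step in that case. It also remains open whether the same exponents occur on an open set of instances.

# Appendices

## A Proof of Theorem 1

Fix an agent and drop its index. Let $F$ be the Bellman optimality operator of its local MDP in the separable model, and let $q$ be the fixed point of $F$.

Put $\beta_l(x)=\beta_l\mathbf 1\{X_l=x\}$. We call the sum of $\beta_l(x)$ over an interval of steps the *clock* of $x$ on that interval. Both rules have $\alpha_l\le\beta_l\le1$, and all entries stay in $[0,H]$. The update can be written as
$$Q_{l+1}(x)=Q_l(x)+\beta_l(x)\big[FQ_l(x)-Q_l(x)+e_l+\xi_l\big].\tag{1}$$
Here $\xi_l$ is the target minus its conditional mean given the global history through $(S_l,A_l)$, so $|\xi_l|\le H$. The conditional law of the next local state is within $\mathcal E$ of $\hat P^i(\cdot\mid X_l)$ in total variation. Hence $|e_l|\le\zeta:=\mathcal EH$.

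For $k'\le k$, define
$$N(k',k)=\max_x\ \max_{k'\le j\le j'\le k}\Big|\sum_{l=j}^{j'-1}\beta_l(x)\xi_l\Big|.$$
Let $\ell=\log(3nK/\delta)$. The constant $C$ may change from line to line.

### A.1 Bounds Common to Both Rules

The first lemma combines the simulation lemma [7, 8] with the classical bounds for greedy policies [16, 19].

**Lemma 1.** *If $\pi$ is the product of greedy policies of tables $Q^1,\dots,Q^n$, then*
$$\operatorname{Gap}(\pi)\le2n\mathcal EH^2+2H\sum_i\|F^iQ^i-Q^i\|.$$

*Proof.* Let hats denote values in the separable model. For any stationary joint policy $\pi'$, the Bellman equations give
$$\|V_{\pi'}-\hat V_{\pi'}\|\le\gamma\|V_{\pi'}-\hat V_{\pi'}\|+n\mathcal EH.$$
So the two values differ by at most $n\mathcal EH^2$. This accounts for the first term.

In the separable model, both the optimal value and the value of $\pi$ are sums of local values. Let $r_i=\|F^iQ^i-Q^i\|$. The evaluation operator of $\pi^i$ agrees with $F^i$ at $Q^i$. By contraction, $Q^i$ is within $Hr_i$ of both $q^i$ and the local Q-function of $\pi^i$. Agent $i$ therefore loses at most $2Hr_i$. ∎

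**Lemma 2.** *Suppose that (1) holds on $[k',k)$ for any $\gamma$-contraction $F$ with fixed point $q$ and any bound $|e_l|\le\zeta$. Put $D_l=(\|Q_l-q\|-H\zeta)^+$. Then*
$$D_k\le D_{k'}+3HN(k',k).$$
*If every clock on $[k',k)$ is at least $1$, then $D_{k'}$ can be replaced by $(1-\frac1{2H})D_{k'}$.*

*Proof.* Write $N=N(k',k)$ and $\tilde Q_l(x)=Q_l(x)-\sum_{j=k'}^{l-1}\beta_j(x)\xi_j$. Then $\tilde Q$ satisfies (1) without noise, with errors at most $\zeta+2N$.

Let $B=H(\zeta+2N)$ and $D=D_{k'}$. Whenever $\|\tilde Q_l-q\|\le B+D$, the target of the update is within $B+\gamma D$ of $q$. Induction gives
$$|\tilde Q_l(x)-q(x)|\le B+\gamma D+(1-\gamma)D\prod_{j=k'}^{l-1}(1-\beta_j(x)).$$
The product is at most $1$, and is below $1/2$ if the clock is at least $1$. Finally, $\|Q_k-\tilde Q_k\|\le N$. ∎

**Lemma 3.** *With probability at least $1-\delta/n$, the following hold for all $0\le k'\le k\le K$.*

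*(a) Each pair is visited at least $(k-k')/(4\tau)-C\ell$ times in $[k',k)$.*

*(b) $N(k',k)\le C\ell^{3/2}/\sqrt{k'+1}$.*

*Part (b) holds for any martingale differences $|\xi_l|\le H$ for which the weights $\beta_l(x)$ are predictable.*

*Proof.* The interval contains $R=\lfloor(k-k')/\tau\rfloor$ disjoint runs of $\tau$ steps. Let $J$ count the runs that visit $x$. Assumption 1 gives $\mathbb E2^{-J}\le(3/4)^R\le2^{-R/4}$. Markov's inequality and a union bound prove (a).

Let $\operatorname{age}_l(x)$ be the number of steps since the last visit to $x$ before $l$. Under both rules,
$$\beta_l(x)\le C\operatorname{age}_l(x)/(l+1).\tag{2}$$
Indeed, if the age exceeds $(l+1)/2$, use $\beta_l\le1$. Otherwise each collected stepsize is at most $2\alpha/(l+1)$.

On the event (a), all ages are at most $C\ell$. Apply Azuma's inequality with the weights truncated at $C\ell/(l+1)$. Their squares sum to at most $C\ell^2/(k'+1)$, and a union bound proves (b). ∎

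**Proof of Theorem 1 for standard IQL.** The claim is trivial if $K\le C\ell$, so assume otherwise. Work on the event of Lemma 3 for all agents. Put
$$\rho=\frac1{2H},\qquad m_0=\lceil k_0\rceil,\qquad m_{j+1}=\lceil(1+\rho)m_j\rceil.$$
Then $m_{j+1}/m_j\le1+2\rho\le\min\{2,(1+\rho)^2\}$.

Suppose that $m_j\ge C\ell$ and $m_{j+1}\le K$. Each pair is visited at least $\rho m_j/(8\tau)$ times in $[m_j,m_{j+1})$, with stepsize at least $\alpha/(3m_j)$. Every clock is therefore at least $\alpha/(48\tau H)\ge1$. Lemma 2 gives
$$\sqrt{m_{j+1}}\,D_{m_{j+1}}\le(1-\rho^2)\sqrt{m_j}\,D_{m_j}+3H\sqrt{m_{j+1}}\,N(m_j,m_{j+1}).\tag{3}$$
Iterate (3), and use the first part of Lemma 2 between endpoints. Under either rule we obtain
$$\|Q_k-q\|\le H\zeta+C\ell^{3/2}/\sqrt k\qquad(1\le k\le K).\tag{4}$$
Since $\|FQ-Q\|\le2\|Q-q\|$, Lemma 1 proves the first case of the theorem. ∎

### A.2 Analysis of the Synchronized Rule

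Write $Q(t)=Q_l$ for $t\in[t_l,t_{l+1})$.

**Lemma 4.** *Fix $T_0>0$. Suppose that synchronized IQL satisfies (1) with $FQ_l+e_l$ written as $F_lQ_l$, where the $F_l$ are uniformly bounded on tables with entries in $[0,H]$ and are $\gamma$-contractions. On the event of Lemma 3, if $k'\ge C\ell$ and $0\le t_K-t_{k'}\le T_0$, then for $t\in[t_{k'},t_K]$,*
$$Q(t)(x)=Q_{k'}(x)+\int_{t_{k'}}^t\big[F_{l(s,x)}Q(s)-Q(s)\big](x)\,ds+\Xi(t)(x).$$
*Here $l(s,x)\in[k',K)$, $|t_{l(s,x)}-s|\le C\ell/k'$ and $\|\Xi(t)\|\le C\ell^{3/2}/\sqrt{k'}$. The constant may depend on $T_0$.*

*Proof.* For $s\in[t_j,t_{j+1})$, let $l(s,x)$ be the first visit to $x$ in $[j,K)$, or $j$ if there is none. Visits are at most $C\ell$ steps apart. This gives the bound on $|t_{l(s,x)}-s|$ and shows that the cap on the stepsize is inactive. By (2), it also gives $\|Q_{l(s,x)}-Q(s)\|\le C\ell^2/k'$.

The stepsize of a visit $l$ equals the length of $\{s:l(s,x)=l\}$, except at the ends of the window. So the sum of the drift terms in (1) differs from the integral by at most $C\ell^2/k'$. The sum of the noise terms is bounded by Lemma 3(b). ∎

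We use a standard comparison. Let $G_t$ be $\gamma$-contractions, and suppose that $\dot Y=G_tY-Y+e(t)$ and $\dot Y'=G_tY'-Y'$. Variation of constants and Gronwall's inequality give
$$\|Y(t)-Y'(t)\|\le e^{-t/H}\|Y(0)-Y'(0)\|+\int_0^te^{-(t-s)/H}\|e(s)\|\,ds.\tag{5}$$

**Lemma 5 (speed limit).** *Let $F$ be a $\gamma$-contraction with fixed point $q$. Let $Y$ be absolutely continuous on $[0,T]$, with $\dot Y=FY-Y+e(t)$ and $\|e(t)\|\le\zeta$ almost everywhere. Then*
$$\|FY(T)-Y(T)\|\le(2\sqrt H+1)\zeta+2e^{-T/H}\|Y(0)-q\|.$$

*Proof.* Extend $e$ by zero to $\mathbb R$. Let $\tilde Y$ solve the same equation with $\tilde Y(t)=q$ for $t\le0$. By (5), $\tilde Y$ is bounded and $\|Y(T)-\tilde Y(T)\|\le e^{-T/H}\|Y(0)-q\|$. It suffices to bound the residual of $\tilde Y$.

Put $\Gamma=F\tilde Y+e$. Then $\tilde Y(t)=\int_0^\infty e^{-v}\Gamma(t-v)\,dv$, and so for $h\ge0$,
$$\tilde Y(t+h)-\tilde Y(t)=\int_0^h\!\!\int_0^\infty e^{-r-v}\big[\Gamma(t+h-r)-\Gamma(t-v)\big]\,dv\,dr.$$
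The bounded function $\Omega(h)=\sup_t\|\tilde Y(t+h)-\tilde Y(t)\|$ therefore satisfies
$$\Omega(h)\le\int_0^he^{-r}\Big[2\zeta+\gamma\int_0^\infty e^{-v}\,\Omega(h-r+v)\,dv\Big]dr.\tag{6}$$

Let $\theta=H^{-1/2}$ and $\Phi(h)=2\zeta H(1-e^{-\theta h})$. Since $\gamma=1-\theta^2$,
$$2\zeta+\gamma\int_0^\infty e^{-v}\Phi(h+v)\,dv=2\zeta H\big(1-(1-\theta)e^{-\theta h}\big)=\Phi(h)+\Phi'(h).$$
As $\Phi(0)=0$, it follows that $\Phi$ satisfies (6) with equality. Subtracting gives $\sup(\Omega-\Phi)^+\le\gamma\sup(\Omega-\Phi)^+$. Hence $\Omega(h)\le\Phi(h)\le2\zeta\sqrt H\,h$.

Thus the speed of $\tilde Y$ is at most $2\zeta\sqrt H$. Its residual is at most $(2\sqrt H+1)\zeta$ almost everywhere, and everywhere by continuity. ∎

**Proof of Theorem 1 for synchronized IQL.** Again assume $K\ge C\ell$. Let $k'$ be the largest step with $t_K-t_{k'}\ge H\log(2H)$. Then $k'\ge K/C$.

Apply Lemma 4 with $F_l=F+e_l$. The function $Y=Q-\Xi$ satisfies the hypothesis of Lemma 5 with error bound $\zeta+2\sup\|\Xi\|$. Bounding its initial distance by (4), we get
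$$\|FQ_K-Q_K\|\le(2\sqrt H+2)\zeta+C\ell^{3/2}/\sqrt K.$$
The first term is at most $4\mathcal EH^{3/2}$. Lemma 1 completes the proof. ∎

## B Proof of Theorem 2

We use Example 1 for standard IQL and Example 2 for synchronized IQL. By decreasing $\mathcal E$ if necessary, we may assume that $\mathcal E\le H^{1-p}$. We also take $H\ge400/\varepsilon^2$.

By the Borel–Cantelli lemma, almost surely the event of Lemma 3 with $\delta=K^{-2}$ holds for all large $K$.

### B.1 The Indifferent Teammate

**Lemma 6.** *Let agent 1 be $\varepsilon$-greedy, with either stepsize rule. Fix $T>\eta>0$ and signs $v_0,\dots,v_{R-1}$. Almost surely, the following event $E_k$ occurs for infinitely many $k$: whenever $0\le r<R$ and $t_l-t_k\in[rT+\eta,(r+1)T)$, the action $v_r$ is the unique greedy action of $Q_l^1$ in both states.*

*Proof.* Agent 1 evolves autonomously, and (1) holds for it with $e_l=0$ and $q(s,a)=s+\gamma H/2$. Let $Z_l=Q_l^1-q$, and let $\mathcal H_k$ be its history through $S_k^1$. Call $k$ *$M$-calm* if $\|Z_k\|\le M/\sqrt k$ and all four ages at step $k$ are at most $\sqrt k$.

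*Calm steps recur.* The ages have geometric tails. By (2) and Doob's inequality, $\mathbb EN(m_j,m_{j+1})\le C/\sqrt{m_j}$. Almost surely, (3) holds with $\zeta=0$ for all large $j$. Hence
$$\sqrt{m_j}\,\|Z_{m_j}\|\le o(1)+3H\sum_{h<j}(1-\rho^2)^{j-1-h}\sqrt{m_{h+1}}\,N(m_h,m_{h+1}).$$
The sum has expectation bounded uniformly in $j$, so its limit inferior is finite by Fatou's lemma. The ages at step $k$ are eventually $\mathcal O(\log k)$. Thus, almost surely, there is an integer $M$ for which infinitely many steps are $M$-calm.

*A change of measure.* Fix $M$, and condition on $\mathcal H_k$ at a large $M$-calm step. Call the steps with $t_l-t_k\in[rT,(r+1)T)$ *piece $r$*. The $R$ pieces contain at most $Ck$ steps in total.

Let $\Lambda_0,\dots,\Lambda_{R-1}$ be constants to be chosen. Define $\tilde{\mathbb P}$ by one change: when the agent plays $-v_r$ during piece $r$, its next state is $1$ with probability $1/2-\Lambda_r/\sqrt k$. With $\Lambda=\max_r\Lambda_r$,
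$$\mathbb E\big[(d\tilde{\mathbb P}/d\mathbb P)^2\mid\mathcal H_k\big]\le(1+4\Lambda^2/k)^{Ck}\le e^{4C\Lambda^2}.\tag{7}$$
Under $\tilde{\mathbb P}$, equation (1) holds with recentered noise and
$$e_l=-\mathbf 1\{A_l^1=-v_r\}\,\frac{\gamma\Lambda_r}{\sqrt k}\Big(\max_aQ_l^1(1,a)-\max_aQ_l^1(0,a)\Big).$$

Take $k$ so large that $\Lambda/\sqrt k\le1/4$. At each step after $k$, each pair is then visited with conditional probability at least $\varepsilon/8$. By calmness, the expected sum of squared ages over the $R$ pieces is at most $Ck$. By (2), $\tilde{\mathbb E}\sum_l\beta_l(x)^2\le C/k$.

Doob's and Chebyshev's inequalities now give a constant $M'$, independent of the $\Lambda_r$, with the following property. For large $k$, with $\tilde{\mathbb P}$-probability at least $1/2$:

- the noise $N$ over all $R$ pieces is at most $M'/\sqrt k$;
- in the first $\eta$ units of time of each piece, every clock is at least $\varepsilon\eta/16$.

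*The bias enforces the pattern.* Put $\phi=1-e^{-\varepsilon\eta/16}$ and $M_0=M$. Define recursively
$$\Lambda_r=\frac{9(M_r+2HM')}{\gamma\phi},\qquad M_{r+1}=M_r+H^2\Lambda_r+3HM'.$$
Work on the event just described. Lemma 2 shows inductively that $\|Z_l\|\le M_r/\sqrt k$ at the start of piece $r$, and that $\|Z_l\|\le M_{r+1}/\sqrt k$ throughout it. For large $k$ these bounds are below $1/4$. Therefore $e_l\le-d$ whenever $-v_r$ is played, where $d=\gamma\Lambda_r/(2\sqrt k)$.

Subtract from $Z$ the noise accumulated since the start of piece $r$, and call the result $\tilde Z$. The visited entry of $\tilde Z$ moves toward a target within $2N$ of
$$\frac\gamma2\sum_{s}\max_a\tilde Z_l(s,a)+e_l.$$
Let $B=(M_r+2HM')/\sqrt k$, so that $\gamma B+2N\le B$. By induction over the piece, all entries of $\tilde Z$ are at most $B$, and those with action $v_r$ are at least $-B$.

Entries with action $-v_r$ have targets at most $B-d$. After time $\eta$, they are therefore at most $B-d\phi=-3.5B$. Since $\|Z-\tilde Z\|\le N\le B$, the action $v_r$ is uniquely greedy. Thus $\tilde{\mathbb P}(E_k)\ge1/2$.

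*Conclusion.* By (7) and the Cauchy–Schwarz inequality, $\mathbb P(E_k\mid\mathcal H_k)\ge e^{-4C\Lambda^2}/4$ at every large $M$-calm step. For each $j$, Lévy's zero–one law says that $\mathbb P(\bigcup_{h\ge j}E_h\mid\mathcal H_k)$ converges to the indicator of that union. So the union occurs almost surely on the event that infinitely many steps are $M$-calm. This holds for all integers $j$ and $M$, which proves the lemma. ∎

### B.2 The Response of the Followers

Let $u_l$ be the action that agent 1 plays with probability $1-\varepsilon/2$ at step $l$. Given a half-period $T$ and an origin $t^\circ$, define the square wave
$$\psi(t)=(-1)^{\lfloor(t-t^\circ)/T\rfloor}.$$
Say that agent 1 *follows the wave* on a time interval if $u_l=\psi(t_l)$ on that interval, except within time $\eta$ after a switch of $\psi$.

**Proposition 1.** *There is $c'_\varepsilon>0$, depending only on $\varepsilon$, such that in each example one can choose $c\in[c'_\varepsilon\mathcal EH^{p-1},1/2]$ and $\kappa,T,\eta,T_0>0$ with the following property. Almost surely, for all large $K$, if agent 1 follows the wave with some origin on $[t_K-T_0,t_K]$, then all even followers or all odd followers strictly prefer stay at $z$ at step $K$. These choices do not depend on $\alpha$ or $k_0$.*

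We first set up notation for both proofs. Fix a follower $i$. Let $G^u$ be its Bellman optimality operator when $\kappa=0$ and $A^1$ is random with mean $(1-\varepsilon)u$.

Condition on the history through $S_l$ and on $A_l^i$, but not on $A_l^1$. Then (1) holds with $G^{u_l}$ in place of $F$, with $|e_l|\le\kappa H$, and with martingale noise to which Lemma 3 applies.

From now on, subtract $H/2$ from all Q-values. Write $q_{\rm go}$ and $q_{\rm stay}$ for the two entries at $z$. The target of $q_{\rm stay}$ is noiseless and equals
$$-c+\gamma\max\{q_{\rm go},q_{\rm stay}\}.\tag{8}$$
All $o(1)$ terms below are almost sure as $K\to\infty$, uniformly over the origin and over subintervals of the window.

**Proof for Example 1.** Set
$$\Delta=\frac1{1-\gamma+\gamma\mathcal E}\in[H/2,H],\qquad W=\frac{\gamma^2(1-\varepsilon)\mathcal EH\Delta}2,\qquad c=\frac{\varepsilon^2W}{400}.$$
Let $U=20/\varepsilon$, $T=U/\kappa$, $T_0=U_0/\kappa$ and $\eta=1$. We will choose $U_0$ large and then $\kappa\le\varepsilon/4$ small. We call $\kappa t$ the *slow time*.

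*Clocks.* For a time interval $I$, let $\lambda(\cdot)$ be the sum of $\alpha_l$ over visits to the indicated states or pairs during $I$. Since $\sum\alpha_l^2<\infty$, replacing the indicator of an action or a next state by its conditional mean changes such a sum by $o(1)$. Since $\alpha_l$ decreases to zero, shifting the indicators by one step also changes it by $o(1)$. Hence, up to $o(1)$,
$$\lambda(s,a)\ge\tfrac\varepsilon2\lambda(s),\qquad\lambda(z,\mathrm{go})=\kappa\lambda(\{g,b\}),\qquad\min\{\lambda(g),\lambda(b)\}\ge(1-\kappa)\tfrac{\mathcal E\varepsilon}2\lambda(\{g,b\}).$$
The middle identity balances the entries into $z$ with the exits from it. These relations give $\lambda(z)\le2\kappa|I|/\varepsilon$. Consequently, up to $o(1)$,
$$\Big(1-\frac{2\kappa}\varepsilon\Big)\kappa|I|\le\lambda(z,\mathrm{go})\le\kappa|I|,\qquad\frac{\varepsilon\kappa|I|}4\le\lambda(z,\mathrm{stay})\le\frac{2\kappa|I|}\varepsilon.\tag{9}$$
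They also show that each entry at $g$ or $b$ has clock at least $\mathcal E\varepsilon^2|I|/16-o(1)$. This last rate does not depend on $\kappa$.

*The value of go.* The operator $G^u$ restricts to a contraction on the four entries at $g$ and $b$. Subtracting and averaging their Bellman equations shows that its fixed point has
$$V(g)-V(b)=\Delta,\qquad\frac{V(g)+V(b)}2=\frac{\gamma(1-\varepsilon)\mathcal EH\Delta}2\,\sigma_iu.$$
At this fixed point, the mean target of $q_{\rm go}$ is $\sigma_iuW$.

Fix $\iota>0$. By Lemma 2, there is $T_\iota$, independent of $\kappa$, such that the mean target is within $\iota+\kappa H^2+o(1)$ of $\sigma_i\psi W$, except during time $T_\iota$ after a switch or after the start of the window.

Let $y$ be the periodic solution of $\dot y=\kappa(W\psi-y)$, so $|y|\le W$. On each exceptional stretch, $q_{\rm go}$ and $y$ move by at most $\kappa HT_\iota+o(1)$. On each other stretch $I$, the scalar recursion and (9) show that $q_{\rm go}-\sigma_i\psi W$ is multiplied by $e^{-\kappa|I|}$, up to an additive error $\iota+\mathcal O(\kappa)+o(1)$. The function $\sigma_iy$ obeys the same rule exactly.

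The number of stretches is bounded in terms of $U_0$ alone. Choosing $U_0$ large, then $\iota$ small, and then $\kappa$ small, we obtain
$$|q_{\rm go}-\sigma_iy|\le W/100\quad\text{on the second half of the window}.\tag{10}$$

*The value of stay.* By (10), the target (8) is at least $-1.1W$ on the second half of the window. By (9), if $U_0$ was chosen large enough, then $q_{\rm stay}\ge-2W$ throughout the last $3U$ units of slow time.

Consider the last complete half-period on which $\sigma_i\psi=1$. After its first $4$ units of slow time, $\sigma_iy\ge(1-2e^{-4})W$, so the target (8) is at least $0.9W$. The remaining slow time is at least $16/\varepsilon$, and the clock of *stay* on it is at least $4-o(1)$. At the end of this half-period,
$$q_{\rm stay}\ge0.9W-2.9e^{-4}W-o(1)\ge0.8W.$$

At most $2U$ units of slow time remain, on which the clock of *stay* is at most $80/\varepsilon^2+o(1)$. By (8), each update leaves $q_{\rm stay}$ at least as large as $q_{\rm stay}-\beta(c+q_{\rm stay}/H)$, which is increasing in $q_{\rm stay}$. So the lower bound $0.8W$ deteriorates by at most $c+W/H\le\varepsilon^2W/200$ per unit of clock.

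At step $K$, therefore, every follower has $q_{\rm stay}\ge0.4W-o(1)$. For one of the two parities, $\sigma_iy(t_K)\le0$, and then $q_{\rm go}\le W/100$ by (10). ∎

**Proof for Example 2.** Define $\mu$ and $\nu$ by
$$\mu-\mathrm i\nu=1-\gamma(1-\mathcal E)e^{\mathrm i\omega}.$$
Since $\mathcal E\le1/H$ and $\sqrt H\le L\le2\sqrt H$,
$$0<\mu\le\frac1H+\mathcal E+\frac{\omega^2}2\le\frac{22}H,\qquad\frac1{\sqrt H}\le\nu\le1.$$
Set
$$T=\frac\pi\nu,\qquad f=\frac{\gamma(1-\varepsilon)\mathcal EH}2,\qquad W=\frac{(1-\varepsilon)\mathcal EH^2}{300},\qquad c=\frac W{20\sqrt H}.$$

*A resonant solution.* Let $\chi,y,r$ be the unique $2T$-periodic solutions of
$$\dot\chi=-(\mu-\mathrm i\nu)\chi+f\psi,\qquad\dot y=\gamma\operatorname{Re}\chi-y,\qquad\dot r=\gamma y-r.$$
By uniqueness, each changes sign under a shift by $T$.

We construct a solution $\bar Q$ of $\dot{\bar Q}=G^{\psi(t)}\bar Q-\bar Q$ on the window. Give it the values $H/2$ at $g$ and $-H/2$ at $b$. The equation for the common value $v_j$ of the two entries at ring state $j$ is then
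$$\dot v_j=\gamma(1-\mathcal E)v_{j+1}-v_j+\sigma_if\psi\cos\omega j.$$
It is solved by $v_j=\sigma_i\operatorname{Re}(\chi e^{\mathrm i\omega j})$. Take $\bar q_{\rm go}=\sigma_iy$. Finally, let $\bar q_{\rm stay}$ start at $\sigma_ir-c$ and evolve with the target (8).

Let hats now denote Fourier coefficients at $e^{\mathrm i\nu t}$, so that $|\hat\psi|=2/\pi$. The equations for $\chi$ and its conjugate give
$$\widehat{\operatorname{Re}\chi}=\frac f2\Big(\frac1\mu+\frac1{\mu+2\mathrm i\nu}\Big)\hat\psi.$$
The expression in parentheses has real part at least $1/\mu$. Hence
$$\max|r|\ge|\hat r|\ge\frac{\gamma^2}{1+\nu^2}\cdot\frac f{\pi\mu}\ge\frac{\gamma^3(1-\varepsilon)\mathcal EH^2}{88\pi}\ge W.$$
Since $r(t+T)=-r(t)$, the function $\sigma_ir$ reaches $W$ in every period.

*The value of stay.* By (8), $\dot{\bar q}_{\rm stay}\ge-c+\gamma\sigma_iy-\bar q_{\rm stay}$. Thus $\bar q_{\rm stay}\ge\sigma_ir-c$ at all times, and $\bar q_{\rm stay}$ reaches $W-c$ in every period.

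Also by (8), $\dot{\bar q}_{\rm stay}\ge-c-\bar q_{\rm stay}/H$. A period lasts at most $2\pi\sqrt H$, and $W/H\le c$. So at all times after the first period,
$$\bar q_{\rm stay}\ge W-c-4\pi c\sqrt H\ge W/3.$$
For one of the two parities, $\bar q_{\rm go}(t_K)=\sigma_iy(t_K)\le0$.

*Tracking.* Apply Lemma 4 with $F_l=G^{u_l}+e_l$. The function $Q-\Xi$ solves the equation of $\bar Q$ with an error at most $\kappa H+o(1)$, plus an error at most $H$ within time $2\eta$ of a switch. By (5),
$$\|Q_K-\bar Q(t_K)\|\le C_0e^{-T_0/H}+\kappa H^2+4\eta H(T_0/T+2)+o(1),$$
where $C_0$ bounds the initial distance and depends only on $H$. Choose $T_0>2T$ large, and then $\kappa$ and $\eta$ small, so that the right-hand side is eventually below $W/10$. All followers of the parity above then strictly prefer *stay*. ∎

### B.3 Completing the Proof

Suppose that all followers of one parity prefer *stay* at step $K$. There are at least $\lfloor(n-1)/2\rfloor\ge n/4$ of them. Evaluate $\pi_K$ from a state in which every follower is at $z$.

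A follower who stays earns exactly $(1/2-c)H$. Any other follower earns at most $H/2+\mathcal EH^2$. Indeed, without shocks its expected reward at each step is $1/2$, and a shock occurs within $l$ steps with probability at most $l\mathcal E$.

Compare this with the policy in which agent 1 acts uniformly at random and all followers choose *go*. By the symmetry between $g$ and $b$, each follower then earns $H/2$. The value of agent 1 does not depend on the policy. Therefore
$$\operatorname{Gap}(\pi_K)\ge\frac{ncH}4-n\mathcal EH^2\ge\frac{c'_\varepsilon}8\,n\mathcal EH^p$$
once $H\ge H_\varepsilon$, because $p>2$. Set $c_\varepsilon=c'_\varepsilon/8$.

For part 2, use the schedule $u_l=\psi(t_l)$. Proposition 1 then applies at every large $K$.

For part 1, fix $R$ with $RT>T_0$, and apply Lemma 6 with $v_r=(-1)^r$. Almost surely there are infinitely many $k$ such that every $K$ with $T_0\le t_K-t_k<RT$ lies in $\mathcal B$. Since $t_K-t_k=\alpha\log(K/k)+o(1)$, the upper density of $\mathcal B$ is at least $1-e^{-(RT-T_0)/\alpha}$. Letting $R\to\infty$ completes the proof. ∎
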